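# Near-Optimal Projection Counts for Learning Hereditary System Models, with Application to $L_1$-Norm Regularized PET Reconstruction

Claude

*Autonomous unpublished manuscript*

The cost of positron emission tomography (PET) reconstruction is often measured by the number of products with the system matrix and its transpose. We ask how small this number can be when the projector is a black box lying near a known family of models. For any family of $M\times N$ matrices, let $k$ be the largest doubling dimension of its submatrices per row and column,ized as in Definition 1. We prove that $(1+k)\,\mathrm{polylog}(M+N)$ randomized products find a nearly best model in Frobenius norm, up to an additive error that is a polynomially small fraction of the initial error. For every hereditary family, meaning one closed under zeroing rows and columns, order $(k-1)/\log(M+N)$ products are necessary. One quantity therefore determines the complexity of all hereditary families, up to polylogarithmic factors. As an application, suppose that each entry of the system matrix is a known Lipschitz function of $d$ unknown parameters of its ray and $d$ of its pixel. Then $L_1$-norm regularized weighted least squares reconstruction needs only $d$ products times a polylogarithmic factor in the dimensions, accuracy, and scaled Lipschitz constant. All results count products in exact arithmetic. The remaining computation may take exponential time.

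## 1. Introduction

PET recovers a nonnegative activity image $X\in\mathbb R^N$ from measurements $Y\in\mathbb R^M$. The mean of $Y$ is modeled as $PX+S$, where $P\ge0$ is the system matrix and $S$ is the background. Weighted least squares [1] with an edge-preserving penalty leads to

$$\min_{X\ge0}\ \Phi(X)=\|PX+S-Y\|_\Sigma^2+\beta\|RX\|_1, \tag{1}$$

where $\Sigma$ is positive diagonal, $\beta\ge0$, and $R$ is, for example, a difference operator.

Teng et al. [2] treat (1) by the alternating direction method of multipliers with an EM-type image update. They compare algorithms by counting multiplications with the system matrix, and they regard operations with $R$ as free. We call one multiplication by $P$ or $P^T$ a *projection*. Their experiments show that the count can be cut substantially, which raises the question of how far it can fall. We study this question when $P$ is accessible only through projections and all other work is free.

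The accelerated proximal gradient method FISTA [3] reaches accuracy $\epsilon$ with $O(\epsilon^{-1/2})$ projections. For nonnegative least squares with nonnegative data and access to individual columns, the dependence on matrix constants can be removed, with the same dependence on $\epsilon$ [4]. For general linear systems, even randomized algorithms cannot beat the classical iterative rates [5, 6].

A scanner, however, is not a general matrix. In geometric models such as the angle-of-view model [7], an entry depends on a few properties of one ray and one pixel:

$$P_{ij}=K(\theta_i,\phi_j). \tag{2}$$

The parameters may describe detector positions, efficiencies, attenuation factors, or displaced pixel centers. Such a matrix can have full rank and many nonzero entries in each row. If it could be identified from few projections, then (1) could be solved with almost no further projections.

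Fitting a structured matrix from products has been studied mainly one structure at a time. Near-optimal algorithms are known for low rank [8], a prescribed sparsity pattern [9], and hierarchical low rank [10]. The closest general result is due to Amsel et al. [11]: about $\sqrt{\log|\mathcal F|}$ products give a constant-factor fit from any finite family $\mathcal F$. This is optimal for the worst family of a given size. For a discretization of (2) with $d$ parameters per index, it gives about $\sqrt{d(M+N)}$ products. To our knowledge, no quantity was known to determine the complexity across a general class of families.

In this paper, we give such a quantity for all hereditary families. It is the number of degrees of freedom per row and column in the densest submatrix. The upper bound holds for every family and allows arbitrary model error. For (2), it replaces $\sqrt{d(M+N)}$ by $d$ times a polylogarithmic factor.

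A related ratio governs graph reconstruction in distributed computing [12]. That problem is exact and discrete, and each vertex may form its own message. Here the data are real, the model is inexact, and all rows share each probe. Our proof also uses column sampling [13], ridge-regularized spectral sampling [14], and the splitting of a trace into a leading part and a remainder [15]. The balance between learning a low-rank correction and iterating, used in the reconstruction step, also appears in [16]. The new ingredient is a procedure that estimates the correlation of an unknown matrix with all members of a family at once.

## 2. Methodology

Let $n=M+N$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $Z_j$ for column $j$ of $Z$. The letters $C,c$ denote positive absolute constants that may change between uses.

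A *probe* $\Omega$ with $s$ columns has independent $N(0,1/s)$ entries and is drawn afresh at each use. Families are replaced by countable dense subsets containing the starting model. We always take the first eligible element, so all choices are measurable.

*2.1. The Dimension of a System Model.* For a set $\mathcal B$ of matrices, let $\nu$ be the least integer such that the part of $\mathcal B$ in any closed Frobenius ball can be covered by $\nu$ closed balls of half the radius. All centers are arbitrary. The doubling dimension is $\dim\mathcal B=\log_2\nu$.

It is monotone under inclusion and invariant under translation and scaling. It is at most $\log_2|\mathcal B|$, and at most $p\log_25$ if $\mathcal B$ lies in a subspace of dimension $p$.

*Definition 1* (dimension per index). For a nonempty family $\mathcal F$ of $M\times N$ matrices, let $\mathcal F_{IJ}$ be the set of their submatrices on rows $I$ and columns $J$. Put

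$$k(\mathcal F)=\max_{I,J\neq\emptyset}\frac{\dim\mathcal F_{IJ}}{|I|+|J|}. \tag{3}$$

The family is *hereditary* if it is closed under replacing a row or a column by zero.

Fix $0<\eta\le1/100$ and a sufficiently large absolute constant $C$, and set

$$\bar k=1+k(\mathcal F),\qquad \ell=10\log(n/\eta),\qquad \kappa=3\ell/\eta^2,\qquad s=\lceil C\bar k\kappa^4\rceil. \tag{4}$$

*2.2. Spectral Bands and Selectors.* For $\tau>0$, define

$$L_\tau(Z)=\tau^2(ZZ^T+\tau^2\mathrm{Id})^{-1}Z,\qquad \Psi_\tau=L_{2\tau}-L_\tau .$$

Both maps commute with transposition. The band $\Psi_\tau$ keeps the singular vectors and replaces each singular value $\sigma$ by

$$\frac{3\tau^2\sigma^3}{(\sigma^2+\tau^2)(\sigma^2+4\tau^2)}\le\min\Big\{\tau,\ \sigma,\ \frac{3\sigma^3}{4\tau^2}\Big\}. \tag{5}$$

A 1-Lipschitz function of symmetric matrices is 1-Lipschitz in Frobenius norm. Applying this to $x\mapsto\tau^2x/(x^2+\tau^2)$ and the symmetric dilation of $Z$ shows that $\Psi_\tau$ is 2-Lipschitz.

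Let $\mathcal T$ be the set of powers of two in $(\eta/\sqrt n,1/\eta]$, so that $|\mathcal T|\le\ell$. The sum of the bands telescopes. Each of its two end terms contributes an error of at most $\eta$, and hence

$$\Big\|\Delta-\sum_{\tau\in\mathcal T}\Psi_\tau(\Delta)\Big\|_F\le2\eta\qquad\text{if }\|\Delta\|_F\le1. \tag{6}$$

A *selector* is a diagonal matrix whose nonzero entries have the form $2^{a/2}\le\sqrt n$ with an integer $a\ge0$. Its *size* is the number of these entries.

To draw a selector $V$ with *scores* $x_j\ge0$, let $p_j$ be the smallest power of two that is at least $\min\{1,\max\{x_j,1/n\}\}$. Independently set $V_{jj}=p_j^{-1/2}$ with probability $p_j$, and $V_{jj}=0$ otherwise. Then $\mathbb EV^2=\mathrm{Id}$, and $p_j\ge x_j$ whenever $p_j<1$.

*2.3. Estimating All Correlations.* The main idea is that a band with singular values near $\tau$ is nearly determined by submatrices of order about $\tau^{-2}$. Their entropy, about $\bar k\tau^{-2}$, matches the concentration that about $\bar k$ probe columns provide for a matrix of norm $\tau$.

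Fix $\tau\in\mathcal T$ and put $m=5\kappa^3/\tau^2$. For a known set $\mathcal H$ of matrices, call $(\Delta,V)$ *admissible* if $\Delta\in\mathcal H$, the selector $V$ has size at most $m$, and $\|\Delta V\|_F\le4$.

For such a pair, draw a row selector $U$ with scores $\kappa\|\text{row }i\text{ of }\Delta V\|^2/\tau^2$. Let $\Xi_U=\Psi_\tau(U\Delta V)$ if $U$ has size at most $m$, and let $\Xi_U=0$ otherwise. Given $Z\Omega$ and a known square matrix $\Theta_V$ for each $V$, define

$$e(\Delta,V)=\mathbb E_U\langle UZ\Omega,\ \Xi_U\Theta_V\Omega\rangle. \tag{7}$$

This finite sum requires no further access to $Z$. It estimates $\langle Z,\Psi_\tau(\Delta V)\Theta_V\rangle$. We use it first to find a relevant subspace and then to measure correlations inside that subspace.

*Algorithm 2* (correlation estimates). Given product access to $W$ with $\|W\|_F\le1$, and a known set $\mathcal G$ in the unit Frobenius ball with $k(\mathcal G)\le\bar k$:

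1. Compute $w_j=2\|\Omega^TW_j\|^2$. For $\Delta\in\mathcal G$, form $\Delta^\flat$ by zeroing each column with $\eta\|\Delta_j\|>\sqrt{w_j}$. Let $\mathcal H=\{\Delta^\flat:\Delta\in\mathcal G\}$.

2. For each $\tau\in\mathcal T$, start with the orthogonal projector $\Pi=0$. Choose $r$ uniformly from $\{0,\dots,\lceil\kappa/\eta\rceil-1\}$ and perform $r$ rounds of the following.
   - Draw $V$ with scores $\kappa w_j/(\eta\tau)^2$.
   - Form (7) with $Z=(\mathrm{Id}-\Pi)WV$ and $\Theta_V=\mathrm{Id}$.
   - Among admissible pairs with this $V$, choose $\Delta'$ maximizing $|e(\Delta',V)|$ within $\eta$. If there is none, skip the round.
   - Enlarge the range of $\Pi$ by the left singular vectors of $\Delta'V$ whose singular values exceed $\sqrt\eta\,\tau$.

3. For each $\tau$, with its final projector $\Pi$, form (7) for $\mathcal H^T$ with $Z=W^T\Pi$ and $\Theta_V=V\Pi$. For each $\Delta\in\mathcal H$, choose $V$ such that $(\Delta^T,V)$ is admissible and
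$$\|V\Pi\|\le2,\qquad\|\Psi_\tau(\Delta^TV)V\Pi-\Psi_\tau(\Delta^T)\Pi\|_F\le36\eta. \tag{8}$$
Put $e_\tau(\Delta)=e(\Delta^T,V)$.

4. Return $E(\Delta)=\sum_{\tau}e_\tau(\Delta^\flat)$ for each $\Delta\in\mathcal G$.

*2.4. Model Fitting and Reconstruction.* The estimates allow a search over the whole family.

*Algorithm 3* (model fitting). Given product access to $A$, a model $B^0\in\mathcal F$, and $\alpha,\zeta\in(0,1/2]$, set $\xi=\alpha/80$ and $T=\lceil2\log_2(1/\zeta)\rceil$. Choose $\eta=c\xi/\log(n/\xi)$ with $c$ small enough that $400\eta\ell\le\xi$. For $t=0,\dots,T-1$:

1. Compute $\gamma=\sqrt2\|(A-B^t)\Omega\|_F$ with $\lceil C\log T\rceil$ probe columns. If $\gamma=0$, return $B^t$.
2. Put $W=(A-B^t)/(2\gamma)$ and $\mathcal G=\{(B-B^t)/(2\gamma):B\in\mathcal F,\ \|B-B^t\|_F\le2\gamma\}$. Let $E$ be the pointwise median of $\lceil C\log T\rceil$ runs of Algorithm 2.
3. Choose $\Delta\in\mathcal G$ minimizing $\|\Delta\|_F^2-2E(\Delta)$ within $\xi$, and put $B^{t+1}=B^t+2\gamma\Delta$.

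Return $\hat B=B^T$.

For reconstruction, assume that $P\ge0$ has no zero column, and fix an image $X^0>0$. Two projections give the EM scaling

$$D_{jj}=\frac{(P^T\Sigma PX^0)_j}{X_j^0},\qquad A=\Sigma^{1/2}PD^{-1/2}. \tag{9}$$

As in the surrogates of [2, 17], Jensen's inequality gives $(Pv)_i^2\le(PX^0)_i\sum_jP_{ij}v_j^2/X_j^0$. Therefore $\|A\|\le1$.

In the variable $u=D^{1/2}(X-X^0)$, problem (1) becomes the minimization of $\|Au-b\|^2+h(u)$. Here $b$ is computable from $PX^0$, and the known closed convex function $h$ contains the penalty and the constraint.

*Algorithm 4* (reconstruction). Given $\epsilon\in(0,1/2]$ and a family $\mathcal F$ within Frobenius distance $\delta$ of $A$:

1. Run Algorithm 3 on $\mathcal F\cup\{0\}$ with $B^0=0$, $\alpha=1/2$, and $\zeta=\sqrt{\epsilon/n}$.
2. Put $q=2+\lceil(\delta^2/\epsilon)^{1/3}\rceil$. Let $\Pi$ project onto the range of $(A-\hat B)\Omega$, where $\Omega$ has $2q$ columns. Compute $\hat A=\hat B+\Pi(A-\hat B)$.
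3. Put $\omega=140(3\delta/2+\sqrt\epsilon)/\sqrt q$, $\lambda=\epsilon/2$, and $H=2\hat A^T\hat A+(2\omega^2+\lambda)\mathrm{Id}$. Apply FISTA in the inner product defined by $H$, with step size $1/2$, to the smooth part $\|Au-b\|^2+\lambda\|u\|^2$ and the nonsmooth part $h$. Start at $u=0$ and run $\lceil\log_2(4/\epsilon)\rceil$ restarted stages of $\lceil(32+48\omega^2/\lambda)^{1/2}\rceil$ steps each.

Each FISTA step minimizes an explicit quadratic surrogate plus $h$ and uses two projections.

## 3. Convergence and Complexity

Write $\operatorname{dist}(A,\mathcal F)=\inf_{B\in\mathcal F}\|A-B\|_F$. The first two theorems are the main result. All proofs are in the appendix.

**Theorem 5.** *For every nonempty family $\mathcal F$, every $B^0\in\mathcal F$, and every real $M\times N$ matrix $A$, Algorithm 3 uses at most*

$$C\,(1+k(\mathcal F))\,(\alpha^{-1}\log n)^C\log^2(1/\zeta)$$

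*projections. With probability at least $0.99$, its output $\hat B\in\mathcal F$ satisfies*

$$\|A-\hat B\|_F\le(1+\alpha)\operatorname{dist}(A,\mathcal F)+\zeta\|A-B^0\|_F .$$

**Theorem 6.** *For every hereditary family $\mathcal F$, there is $B^0\in\mathcal F$ with the following property. Let $\Gamma\ge1$, and suppose that a randomized algorithm returns, for every $A$ and with probability at least $2/3$, a matrix $\hat A$ such that*

$$\|A-\hat A\|_F\le\Gamma\operatorname{dist}(A,\mathcal F)+\tfrac1{16}\|A-B^0\|_F .$$

*Then it uses at least $(k(\mathcal F)-1)/(2\log_2(49\Gamma n^2))$ projections in the worst case. If the members of $\mathcal F$ are nonnegative, correctness on nonnegative $A$ suffices for this conclusion.*

Thus $1+k(\mathcal F)$ is the complexity of every hereditary family, up to polylogarithmic factors. This holds for all approximation factors from $1+1/\mathrm{polylog}(n)$ to $\mathrm{poly}(n)$, and for $1/\mathrm{poly}(n)\le\zeta\le1/16$.

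**Theorem 7.** *Let $P\ge0$ have no zero column, and let the matrix in (9) satisfy $\operatorname{dist}(A,\mathcal F)\le\delta$, with $\mathcal F$ and $\delta$ known. Algorithm 4 uses at most*

$$C\big(1+k(\mathcal F)+(\delta^2/\epsilon)^{1/3}\big)\log^C(n/\epsilon) \tag{10}$$

*projections. With probability at least $0.9$, it returns $\hat X\ge0$ such that every minimizer $X^*$ of (1) satisfies*

$$\Phi(\hat X)-\Phi(X^*)\le\epsilon\|X^*-X^0\|_D^2. \tag{11}$$

**Theorem 8.** *Let $t\ge1$ be an integer and let $0<\delta\le c/\sqrt{\log(t+4)}$. For every randomized algorithm using at most $t$ projections, there is an instance on which (11) fails with probability at least $3/4$ for $\epsilon=c\delta^2/t^3$. The instance has $M=N\le t+4$, $S=0$, $R=0$, $X^0=\mathbf1$, $\Sigma=D=\mathrm{Id}$, and a doubly stochastic $P$ with $\|P-\mathbf1\mathbf1^T/N\|_F\le\delta$.*

Neither main term of (10) can be dropped. The family $\{\mathbf1\mathbf1^T/N\}$ shows that $(\delta^2/\epsilon)^{1/3}$ is needed in the stated range of $\delta$. The family of all $N\times N$ matrices, which has zero model error and $k\le2N$, shows that $k$ is needed. These are worst-case statements about reconstruction, whereas Theorem 6 applies to each hereditary family separately.

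## 4. Examples

The examples are analytical; no numerical experiments are reported.

*4.1. A PET Scanner with Unknown Geometry.* Suppose that (2) holds with unknown $\theta_i,\phi_j\in[0,1]^d$. Let the known kernel $K\ge0$ be $L$-Lipschitz in the maximum norm of its arguments. One example is a Gaussian tube of response with width bounded below and with unknown rays, efficiencies, attenuation factors, and pixel centers. Put $\chi=1+L\max_{i,j}(\Sigma_{ii}/D_{jj})^{1/2}$.

**Corollary 9.** *If such a matrix has no zero column, then (11) can be achieved with probability at least $0.9$ using $Cd\log^C(n\chi/\epsilon)$ projections, for every $R$ and $\beta\ge0$.*

*Proof.* Round each parameter to $p=\lceil\log_2(n\chi/\epsilon)\rceil$ bits. Let $\mathcal F$ consist of the resulting matrices, scaled by the computed factors in (9). Then $\operatorname{dist}(A,\mathcal F)\le n\chi2^{-p}\le\epsilon$.

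A submatrix depends only on the parameters of its own rows and columns. Hence $|\mathcal F_{IJ}|\le2^{dp(|I|+|J|)}$ and $k(\mathcal F)\le dp$. Apply Theorem 7. □

For fixed $d$ and polynomially bounded $\chi$, the count is polylogarithmic in both the image size and $1/\epsilon$. The linear dependence on $d$ is necessary up to logarithms. Indeed, the kernel $K(\theta,\phi)=\theta^T\phi$ represents every doubly stochastic matrix of order at most $d$, so Theorem 8 applies with $t=d-4$.

*4.2. Other Families.* If each entry is an arbitrary known function of a $p$-bit row label and a $p$-bit column label, then $k\le p$.

If each row has at most $p$ nonzero entries in unknown positions, then $\mathcal F_{IJ}$ lies in a union of at most $N^{p|I|}$ subspaces of dimension at most $p|I|$. Hence $k\le p\log_2(5N)$.

For a finite family, $\dim\mathcal F_{IJ}\le\min\{\log_2|\mathcal F|,\ |I||J|\log_25\}$, which gives $k\le\sqrt{\log_2|\mathcal F|}$. Theorem 5 therefore recovers the count in [11], up to polylogarithmic factors and its additive error term.

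## 5. Conclusion

For every hereditary family, the dimension per index determines, up to polylogarithmic factors, how many projections are needed to fit a model in Frobenius norm. For system matrices given by a known Lipschitz function of a few ray and pixel parameters, polylogarithmically many projections suffice for regularized reconstruction.

These are statements about the information supplied by projections. The algorithms search over the family, and the logarithmic exponents are large, so they are not practical reconstruction methods. Polynomial-time versions for particular scanner models, and a corresponding characterization in spectral norm, remain open.

## Appendix

We use the following covering property.

*Assumption A.1.* The set $\mathcal H$ lies in the unit Frobenius ball. For all $I,J$ and $0<\theta\le1/2$, the set $\mathcal H_{IJ}$ can be covered by at most $\theta^{-3\bar k(|I|+|J|)}$ balls of radius $\theta$.

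Both $\mathcal H$ in Algorithm 2 and its transpose satisfy this assumption. Iterating Definition 1 covers $\mathcal G_{IJ}$ by at most $2^{\bar k(|I|+|J|)\lceil\log_2(1/\theta)\rceil}$ balls. The choice of zeroed columns contributes a factor of at most $2^{|J|}$.

The Hanson–Wright inequality [18] states that, for a fixed square matrix $H$ and $u\ge1$,

$$|\operatorname{tr}(\Omega^TH\Omega)-\operatorname{tr}H|\le C\big(\|H\|_F\sqrt{u/s}+\|H\|u/s\big) \tag{A.1}$$

except with probability $2e^{-u}$. In particular, a fixed matrix $Z$ satisfies

$$\tfrac12\|Z\|_F^2\le\|Z\Omega\|_F^2\le2\|Z\|_F^2 \tag{A.2}$$

except with probability $2e^{-cs}$.

We prove four lemmas and then the theorems.

**Lemma A.2.** *For a fixed square matrix $H$ and $u\ge1$, except with probability $4e^{-u}$,*

$$|\operatorname{tr}(\Omega^TH\Omega)-\operatorname{tr}H|\le C\sqrt{u/s}\,\big(\|H\|_F+\|H\Omega\|_F\big).$$

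*Proof.* Let $\Pi$ project onto the first $\lfloor u/s\rfloor$ left singular vectors of $H$, or onto all of them if there are fewer. Then $\|(\mathrm{Id}-\Pi)H\|\le\|H\|_F\sqrt{s/u}$. By (A.1), the error for $(\mathrm{Id}-\Pi)H$ is at most $C\|H\|_F\sqrt{u/s}$.

Applied to $\Pi$, inequality (A.1) gives $\|\Pi\Omega\|_F^2\le Cu/s$. It remains to use

$$|\operatorname{tr}(\Pi H)|\le\sqrt{u/s}\,\|H\|_F,\qquad|\operatorname{tr}(\Omega^T\Pi H\Omega)|\le\|\Pi\Omega\|_F\|H\Omega\|_F.\qquad\square$$

**Lemma A.3.** *Let $Z$ have at most $n$ rows and columns, let $\tau>0$, and draw $V$ with scores $x_j\ge\kappa\|Z_j\|^2/\tau^2$. Except with probability $3ne^{-\ell}$, the size of $V$ is at most $4\sum_jx_j+4+\ell$, and*

$$\pm(ZV^2Z^T-ZZ^T)\preceq\eta(ZZ^T+\tau^2\mathrm{Id}), \tag{A.3}$$

$$\|\Psi_\tau(ZV)-\Psi_\tau(Z)V\|_F\le4\eta\|ZV\|_F. \tag{A.4}$$

*Proof.* We have $\sum p_j\le2\sum x_j+2$ and $\mathbb Ee^{\mathrm{size}}\le e^{2\sum p_j}$. Markov's inequality gives the size bound except with probability $e^{-\ell}$.

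Put $y_j=(ZZ^T+\tau^2\mathrm{Id})^{-1/2}Z_j$. Then $\sum y_jy_j^T\preceq\mathrm{Id}$, and $\|y_j\|^2/p_j\le1/\kappa$ whenever $p_j<1$. The independent centered matrices $(V_{jj}^2-1)y_jy_j^T$ thus have norm at most $1/\kappa$, and the sum of their second moments has norm at most $1/\kappa$. By the matrix Bernstein inequality [19], their sum has norm above $\eta$ with probability at most

$$2n\exp\Big(-\frac{\eta^2/2}{1/\kappa+\eta/(3\kappa)}\Big)\le2ne^{-\ell}.$$

This proves (A.3), which then also holds with $2\tau$ in place of $\tau$. For $a\in\{\tau,2\tau\}$, inversion gives

$$a^2\big\|(ZV^2Z^T+a^2\mathrm{Id})^{-1}-(ZZ^T+a^2\mathrm{Id})^{-1}\big\|\le\frac{\eta}{1-\eta}\le2\eta.$$

Multiplying by $ZV$ proves (A.4). □

For $\tau\in\mathcal T$ we have $4+\ell\le\kappa/\tau^2$. The size bound is therefore at most $m$ whenever $\sum x_j\le\kappa^3/\tau^2$. All scores used below satisfy this condition, because $\kappa\ge150/\eta^2$.

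**Lemma A.4.** *Let Assumption A.1 hold and let $\tau\in\mathcal T$. Fix $Z$ and the matrices $\Theta_V$ before drawing $\Omega$. Except with probability $5e^{-\ell}$, all admissible pairs satisfy*

$$|e(\Delta,V)-\langle Z,\Psi_\tau(\Delta V)\Theta_V\rangle|\le20\eta\|Z\|_F\|\Theta_V\|.$$

*Proof.* Apply (A.2) to every row of $Z$ and to the identity. Except with probability $e^{-\ell}$,

$$\|UZ\Omega\|_F\le2\|UZ\|_F\ \text{ for every selector }U,\qquad\|\Omega\Omega^T-\mathrm{Id}\|\le2n. \tag{A.5}$$

There are at most $n^{3m}$ selectors of size at most $m$ on each side. For each pair $U,V$, with supports $I,J$, take the centers $\Delta'$ of a cover of $\mathcal H_{IJ}$ of radius $\theta=\eta/(4n^2)$, padded with zeros. The number of triples $(U,V,\Delta')$ is at most $e^{7\bar km\ell}$.

Apply Lemma A.2 with $u=8\bar km\ell$ to each matrix

$$H=(\Psi_\tau(U\Delta'V)\Theta_V)^TUZ.$$

By (5) and (A.5), $\|H\|_F+\|H\Omega\|_F\le3\tau\|\Theta_V\|\|UZ\|_F$. Moreover, $\tau^2u/s=40\bar k\kappa^3\ell/s$. If the constant in (4) is large enough, every error is therefore at most $\eta\|\Theta_V\|\|UZ\|_F$, except with total probability $4e^{-\ell}$.

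Replacing a center by a nearby $\Delta\in\mathcal H$ changes the band by at most $2n\theta$ in Frobenius norm. By (A.5), all $U,V$ of size at most $m$ and all $\Delta\in\mathcal H$ satisfy

$$|\langle UZ(\Omega\Omega^T-\mathrm{Id}),\Psi_\tau(U\Delta V)\Theta_V\rangle|\le2\eta\|\Theta_V\|\|UZ\|_F.$$

Now fix an admissible pair and average over $U$ as in (7). Since $\mathbb E\|UZ\|_F^2=\|Z\|_F^2$,

$$|e(\Delta,V)-\mathbb E_U\langle UZ,\Xi_U\Theta_V\rangle|\le2\eta\|\Theta_V\|\|Z\|_F. \tag{A.6}$$

Apply Lemma A.3 to $(\Delta V)^T$. Outside an event of probability $3ne^{-\ell}$, the difference $\Xi_U-U\Psi_\tau(\Delta V)$ has Frobenius norm at most $4\eta\|U\Delta V\|_F$. It always has Frobenius norm at most $8\sqrt n$. Hence

$$\mathbb E_U\|\Xi_U-U\Psi_\tau(\Delta V)\|_F^2\le256\eta^2+192n^2e^{-\ell}\le(17\eta)^2.$$

Finally, $\langle Z,\Psi_\tau(\Delta V)\Theta_V\rangle=\mathbb E_U\langle UZ,U\Psi_\tau(\Delta V)\Theta_V\rangle$. The Cauchy–Schwarz inequality and (A.6) complete the proof. □

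**Lemma A.5.** *Suppose that step 1 of Algorithm 2 gives $\|W_j\|^2\le w_j\le4\|W_j\|^2$ for all $j$. For each $\tau\in\mathcal T$, except with probability $\eta/\ell$, the final projector satisfies*

$$|\langle(\mathrm{Id}-\Pi)W,\Psi_\tau(\Delta)\rangle|\le300\eta\qquad\text{for all }\Delta\in\mathcal H. \tag{A.7}$$

*Proof.* Call a round *bad* if (A.7) fails at its start. Condition on the history before a bad round, fix a violating $\Delta^*$, and put $W'=(\mathrm{Id}-\Pi)W$ and $Z=W'V$.

We have $\|W'_j\|^2\le w_j$, $\|\Delta_j^*\|^2\le w_j/\eta^2$, and $\sum w_j\le4$. Thus Lemma A.3 applies to $\Delta^*$ with parameter $\tau$, and to $W'$ with parameter $\eta\tau$.

The variable $\langle Z,\Psi_\tau(\Delta^*)V\rangle$ has mean $\langle W',\Psi_\tau(\Delta^*)\rangle$. Its variance is at most

$$\sum_{p_j<1}\frac{w_j\|\Psi_\tau(\Delta^*)_j\|^2}{p_j}\le\frac{\eta^2\tau^2}{\kappa}\le\eta^2.$$

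By the inequalities of Markov and Chebyshev, each of the following fails with probability at most $1/16$:

- $\|Z\|_F\le4$;
- $\|\Delta^*V\|_F\le4$;
- the variable above is within $4\eta$ of its mean.

With probability at least $1/2$, these three events, both applications of Lemma A.3, and Lemma A.4 all hold. Assume that they do. Then $(\Delta^*,V)$ is admissible, and (A.4) gives

$$|\langle Z,\Psi_\tau(\Delta^*V)\rangle|\ge(300-4-64)\eta=232\eta.$$

The estimates have error at most $80\eta$. The chosen $\Delta'$ therefore satisfies $|\langle Z,\Psi_\tau(\Delta'V)\rangle|\ge71\eta$.

Let $\Pi'$ project onto the singular vectors added in this round. Admissibility and (5) imply

$$\operatorname{rank}\Pi'\le\frac{16}{\eta\tau^2},\qquad\|(\mathrm{Id}-\Pi')\Psi_\tau(\Delta'V)\|_F\le3\eta. \tag{A.8}$$

Since $\|\Psi_\tau(\Delta'V)\|_F\le4$, it follows that $\|\Pi'Z\|_F\ge(71-12)\eta/4>14\eta$. On the other hand, (A.3) for $W'$ gives

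$$\|\Pi'Z\|_F^2\le2\|\Pi'W'\|_F^2+\eta^3\tau^2\operatorname{rank}\Pi'\le2\|\Pi'W'\|_F^2+16\eta^2.$$

Hence $\|\Pi'W'\|_F^2\ge\eta^2$. The enlarged projector contains both ranges, so $\|(\mathrm{Id}-\Pi)W\|_F^2$ decreases by at least $\eta^2$.

This quantity starts at most at 1 and never increases. If the process is run for all $\lceil\kappa/\eta\rceil$ rounds, the expected number of bad rounds is thus at most $2/\eta^2$. The algorithm stops at the start of an independent, uniformly chosen round. That round is bad with probability at most $2/(\eta\kappa)\le\eta/\ell$. □

**Theorem A.6.** *Algorithm 2 is well defined and uses at most $C\bar k\kappa^6$ projections. With probability at least $9/10$,*

$$\sup_{\Delta\in\mathcal G}|E(\Delta)-\langle W,\Delta\rangle|\le400\eta\ell.$$

*Proof.* We first show that the selector in step 3 exists. The rank bound in (A.8) holds in every round, so $\operatorname{rank}\Pi\le32\kappa/(\eta\tau)^2$. For $\Delta\in\mathcal H$, draw $V$ with scores

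$$x_i=\kappa\big(\|(\Delta^T)_i\|^2/\tau^2+\Pi_{ii}\big).$$

Their sum is at most $\kappa^3/\tau^2$. Apply Lemma A.3 to $\Delta^T$ with parameter $\tau$, and to $\Pi$ with parameter 1. The second application gives $\|V\Pi\|\le2$. Also,

$$\mathbb E\|\Psi_\tau(\Delta^T)(V^2-\mathrm{Id})\Pi\|_F^2\le\sum_{p_i<1}\frac{\|\Psi_\tau(\Delta^T)_i\|^2\,\Pi_{ii}}{p_i}\le\frac1\kappa\le\eta^2.$$

With positive probability, both applications hold, this last norm is at most $4\eta$, and $\|\Delta^TV\|_F\le4$. Then the pair is admissible, and (A.4) gives (8) with error $32\eta+4\eta$. These conditions involve only known matrices, so $V$ can be found without projections.

By Lemma A.4 and (8), $e_\tau(\Delta)$ is within $40\eta+36\eta$ of $\langle\Pi W,\Psi_\tau(\Delta)\rangle$. By (A.7), it is within $376\eta$ of $\langle W,\Psi_\tau(\Delta)\rangle$, simultaneously for all $\Delta\in\mathcal H$.

By (A.2), the hypothesis of Lemma A.5 holds except with probability $e^{-\ell}$. On that event, for $\Delta\in\mathcal G$,

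$$|\langle W,\Delta-\Delta^\flat\rangle|\le\sum_{j\text{ zeroed}}\sqrt{w_j}\,\|\Delta_j\|\le\eta.$$

Summing the bands and using (6) bounds the total error by $376\eta\ell+3\eta$. The failure probability is at most $\eta+6\ell e^{-\ell}<1/10$. The number of projections is at most $s(1+\ell\lceil\kappa/\eta\rceil)\le C\bar k\kappa^6$. □

*Proof of Theorem 5.* By (A.2), Theorem A.6, and the use of medians, the following hold in all iterations with probability at least $0.99$:

$$\|A-B^t\|_F\le\gamma\le2\|A-B^t\|_F,\qquad\sup_{\Delta\in\mathcal G}|E(\Delta)-\langle W,\Delta\rangle|\le\xi.$$

Every model at least as close to $A$ as $B^t$ is represented in $\mathcal G$. The chosen $\Delta$ minimizes $\|W-\Delta\|_F^2$ within $5\xi$. Consequently,

$$\|A-B^{t+1}\|_F^2\le\operatorname{dist}(A,\mathcal F)^2+20\xi\gamma^2\le\operatorname{dist}(A,\mathcal F)^2+\alpha\|A-B^t\|_F^2.$$

Iterate this inequality and use $(1-\alpha)^{-1}\le(1+\alpha)^2$ and $\alpha^T\le\zeta^2$. The count is $O(T\log T\cdot\bar k\kappa^6)$, which has the stated form. □

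*Proof of Theorem 6.* Let $I,J$ attain (3), and put $p=|I|+|J|$ and $k=k(\mathcal F)$. There is a ball, of some radius $\gamma$, whose intersection with $\mathcal F_{IJ}$ needs $2^{kp}$ balls of radius $\gamma/2$. A maximal subset $\mathcal P$ of this intersection with pairwise distances greater than $\gamma/2$ therefore has at least $2^{kp}$ elements. By heredity, their extensions by zeros belong to $\mathcal F$. Let $B^0$ be one of them.

Choose $B$ uniformly from $\mathcal P$, and put $\sigma=\gamma/(48\Gamma p^2)$. On $I\times J$, let

$$A=B+G+2\sigma p\,\mathbf1\mathbf1^T,$$

where $G$ has independent $N(0,\sigma^2)$ entries. Set $A=0$ elsewhere.

With probability at least $15/16$, $\|G\|_F\le2\sigma p$. On this event $A-B$ is nonnegative and $\|A-B\|_F\le2\sigma p^2=\gamma/(24\Gamma)$. A successful output then satisfies

$$\|\hat A-B\|_F\le3\Gamma\|A-B\|_F+\gamma/8\le\gamma/4,$$

which identifies $B$. Thus $B$ is identified with probability greater than $1/2$. By Fano's inequality [20], the answers carry at least $kp/2-1$ bits of information about $B$.

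Each projection reveals at most $p$ linear functionals of $A_{IJ}$. Condition on the algorithm's randomness and orthonormalize these functionals as they occur, discarding dependent ones. Given the past, each new functional has independent $N(0,\sigma^2)$ noise and a signal of variance at most $\gamma^2$. It therefore supplies at most

$$\tfrac12\log_2(1+\gamma^2/\sigma^2)\le\log_2(49\Gamma n^2)$$

bits. If $q$ projections are used, then $qp\log_2(49\Gamma n^2)\ge kp/2-1$. Since $p\ge2$, the claim follows. □

*Proof of Theorem 7.* Adding zero to $\mathcal F$ increases $k$ by at most $1/2$. Since $\|A\|_F\le\sqrt n$, Theorem 5 gives $\|A-\hat B\|_F\le3\delta/2+\sqrt\epsilon$ with probability at least $0.99$.

For $q\ge2$, the projector onto $2q$ Gaussian samples of the range of a matrix $Z$ satisfies

$$\mathbb E\|(\mathrm{Id}-\Pi)Z\|\le7\|Z\|_F/\sqrt q.$$

This follows from [8, Theorem 10.6] with target rank and oversampling both equal to $q$. The error is zero if $2q>\min(M,N)$. By Markov's inequality, $\|A-\hat A\|\le\omega$ with overall probability at least $0.9$.

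Put $H_0=A^TA+\lambda\,\mathrm{Id}$ and $\rho=4+6\omega^2/\lambda$. On this event,

$$H_0\preceq H\preceq\rho H_0.$$

Let $u_\lambda$ minimize the objective with the added term $\lambda\|u\|^2$, and let $g(u)$ be the gap in that objective. Then $g(u)\ge\|u-u_\lambda\|_{H_0}^2$.

The smooth part has a 2-Lipschitz gradient in the $H$ inner product. Hence $j$ FISTA steps from $v$ give a gap of at most $4\|v-u_\lambda\|_H^2/(j+1)^2$ [3, Theorem 10.34]. A stage has $j\ge\sqrt{8\rho}$ steps, so it ends with gap at most $\frac12\|v-u_\lambda\|_{H_0}^2$.

For any minimizer $u^*$ of the original problem, comparison of the two objectives gives $\|u_\lambda\|\le\|u^*\|$. Thus $\|u_\lambda\|_{H_0}^2\le2\|u^*\|^2$, and the final gap is at most $\epsilon\|u^*\|^2/2$. Removing the added term costs at most $\lambda\|u^*\|^2=\epsilon\|u^*\|^2/2$. This proves (11).

Step 2 uses at most $4q$ projections. Step 3 uses $O(\sqrt\rho\log(1/\epsilon))$ projections, and $\sqrt\rho\le C(1+(\delta^2/\epsilon)^{1/3})$. This proves (10). □

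*Proof of Theorem 8.* We use a hidden Haar matrix; see [6] for a related argument. Let $p\in\{t+2,t+3\}$ be even, put $N=p+1$, and let the columns of $Q$ be an orthonormal basis of $\mathbf1^\perp$. Draw $O$ uniformly from $SO(p)$ and set

$$P=\frac{\mathbf1\mathbf1^T}{N}+aQ(\mathrm{Id}-O)Q^T,\qquad Y=\mathbf1+a\gamma Qe_1,$$

where $a=\delta/(2\sqrt p)$ and $\gamma=1/(5\sqrt p)$. Then $Y\ge0$, all row and column sums of $P$ equal one, and $\|P-\mathbf1\mathbf1^T/N\|_F\le\delta$.

By concentration on the sphere, with probability at least $0.99$ all entries of $QOQ^T$ have magnitude at most $C\sqrt{\log N/p}$. The bound on $\delta$ then ensures $P\ge0$.

For the output $\hat X$, put $z=Q^T\hat X/\gamma$. We have

$$\Phi(\hat X)\ge a^2\gamma^2\|(\mathrm{Id}-O)z-e_1\|^2.$$

This residual is determined by at most $t+1\le p-1$ products with $O$ or $O^T$. Its distribution is unchanged if $O$ is instead uniform among the orthogonal matrices of determinant $-1$. Indeed, before each new product the unexplored subspace has dimension at least two, and its rotation group is transitive on its sphere. The new part of the answer is therefore uniform on that sphere for either determinant.

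In even dimension, an orthogonal matrix of determinant $-1$ has a fixed unit vector $v$. Choose $v$ uniformly among the fixed unit vectors. By conjugation invariance, $v$ is uniform on the sphere, so $|v_1|\ge1/(10\sqrt p)$ with probability at least $0.9$. Since $v^T(\mathrm{Id}-O)=0$, the residual is at least $|v_1|$. Under either determinant, its square is thus at least $1/(100p)$ with probability at least $0.9$.

For $O\in SO(p)$, apply the same fixed-vector argument to $(\mathrm{Id}-2e_1e_1^T)O$. It gives $(\mathrm{Id}-O)v=2v_1e_1$. With probability at least $0.9$, the vector $z^*=v/(2v_1)$ satisfies $\|z^*\|^2\le25p$. Then $X^*=\mathbf1+\gamma Qz^*\ge0$ and $\Phi(X^*)=0$.

With probability at least $0.79$, the instance is therefore valid and

$$\frac{\Phi(\hat X)-\Phi(X^*)}{\|X^*-X^0\|^2}\ge\frac{a^2}{2500p^2}=\frac{\delta^2}{10^4p^3}.$$

Since $p\le4t$, averaging over $O$ gives the required instance. □
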